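# Ensemble volume without the Cartesian property: uniqueness and a sharp stability bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hall derived the exponential of entropy, $e^S$, as the volume of an ensemble from five geometric postulates and continuity. Two of these, the Cartesian (product) rule and uniformity, are removed here, for finite distributions, finite-dimensional quantum states, and bounded densities of bounded support. Suppose a volume depends only on the non-zero spectrum of the ensemble, equals 1 on pure ensembles, and has Hall's projection and additivity properties. Then it is either $e^S$ or the size of the support. No regularity is needed for quantum states or densities. For finite distributions continuity on each fixed support is assumed, and cannot simply be omitted.

This uniqueness is fragile. If the projection inequality is relaxed by a factor $K>1$, an explicit volume, continuous and monotone under mixing, becomes as large as $e^{(r-o(1))S}$, where $r>1$ is the number whose Specht ratio is $K$. For finite distributions and quantum states this exponent is optimal among continuous monotone volumes with these properties. A tolerance of 1% gives $r\approx1.33$.

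## I. INTRODUCTION

Two questions are answered in this paper. One is how much of the geometric characterisation of entropy given by Hall [1] is really needed. The other is how much error the resulting characterisation can tolerate in its one inequality.

Hall asks that the volume of an ensemble be (i) invariant, (ii) multiplicative for uncorrelated ensembles, (iii) at most the product of the volumes of its projections, (iv) additive for equal mixtures of non-overlapping ensembles of equal volume, and (v) no larger for unequal mixtures. He concludes that a continuous volume is proportional to $e^S$, and suggests that (v) may be dispensable.

For finite ensembles that suggestion can be confirmed from the theorem of Aczél, Forte and Ng [2], which is the closest earlier result. It characterises the non-negative combinations of the Shannon and Hartley entropies by symmetry, expansibility, subadditivity, and additivity for independent systems. The last axiom is Hall's *Cartesian property* (ii). It is also assumed in the quantum and continuous counterparts of that theorem [3,4], and in more recent characterisations [5,6]. The characterisations in [7,8] assume a rule for composing arbitrary non-overlapping ensembles.

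The first result here is that the Cartesian property can be discarded along with (v), provided that the volume is normalised and does not depend on the ambient space. The additivity of entropy for independent systems then becomes a theorem.

The second result shows that there is no room to spare. Allow the projection inequality to fail by a fixed factor $K$, independent of dimension. With the Cartesian property this changes nothing, since the factor disappears on taking many copies. Without it, volumes appear which exceed $e^S$ by a *power*. For continuous volumes of finite ensembles which are monotone under mixing, the largest possible power is found exactly.

Section II constructs the extremal volumes. Section III gives the postulates and the two theorems, with the main proof in the Appendix. Section IV shows by counterexample that the remaining hypotheses of the uniqueness theorem are needed, and conclusions follow in Section V.

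## II. A FAMILY OF EXAMPLES

### A. Notation

Three types of ensemble are considered throughout:

- *discrete*: probability distributions on finite sets;
- *quantum*: density operators on finite-dimensional Hilbert spaces;
- *continuous*: bounded probability densities of bounded support on $\mathbb R^n$, $n\ge1$.

As in [1], Tr denotes the sum, trace or integral. The *projections* $\rho_1,\rho_2$ of a composite ensemble are its marginals or reduced states, and $\rho,\sigma$ are *non-overlapping* if ${\rm Tr}[\rho\sigma]=0$. The entropy is $S(\rho)=-{\rm Tr}[\rho\ln\rho]$. The *support volume* $N(\rho)$ is the number of non-zero probabilities, the rank, or the measure of $\{\rho>0\}$.

For $c>0$ put
$$G_\rho(c)={\rm Tr}[\min(\rho,c)].\tag{1}$$
Write $\rho\succ\sigma$, and call $\sigma$ *more mixed* than $\rho$, if $G_\rho\le G_\sigma$. This is the majorisation order. It implies ${\rm Tr}\,\phi(\rho)\ge{\rm Tr}\,\phi(\sigma)$ for continuous convex $\phi$ with $\phi(0)=0$ [9].

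Ensembles with the same $G$ are *equivalent*: they have the same non-zero probabilities or eigenvalues, or are equimeasurable. An ensemble is *pure* if $G_\rho(c)=\min(1,c)$. In the continuous case this means uniform on a set of unit measure.

### B. Definition

Fix $K\ge1$ and put $k=\ln K$. Let $\alpha\le1\le\beta$ be the roots of
$$\ln\gamma+1/\gamma-1=k,\tag{2}$$
and let $r=\beta/\alpha$. For $K>1$, subtracting the two equations gives $\beta=(r-1)/\ln r$, and hence
$$K=\frac{(r-1)\,r^{1/(r-1)}}{e\ln r}.\tag{3}$$
This is Specht's ratio, the best constant in the reverse arithmetic-geometric mean inequality for numbers in $[1,r]$ [10].

Define $\phi_K(0)=0$ and
$$\phi_K(t)=\begin{cases}\beta t\ln (Kt),&0<t\le1/\beta,\\ t-1,&1/\beta\le t\le1/\alpha,\\ \alpha t\ln(Kt),&t\ge1/\alpha.\end{cases}\tag{4}$$
By Eq. (2) the values and derivatives match at the joins, so $\phi_K$ is convex. The volume $V_K$ is defined by
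$$V_K(\rho)=Kw,\qquad\text{where }w>0\text{ and }{\rm Tr}\,\phi_K(w\rho)=0.\tag{5}$$

To see that $w$ is well defined, write $\phi_K(t)=t\,u_K(\ln t)$. Then
$$u_K(s)=\min_{\alpha\le\gamma\le\beta}[\gamma s+\eta(\gamma)],\qquad \eta(\gamma)=1-\gamma+\gamma\ln\gamma,\tag{6}$$
where the minimiser is the point of $[\alpha,\beta]$ nearest to $e^{-s}$. The slope of $u_K$ therefore lies in $[\alpha,\beta]$, and ${\rm Tr}[\rho\,u_K(\ln w+\ln\rho)]$ has exactly one zero.

On $[\alpha,\beta]$ one has $\eta(\gamma)\le\gamma k$, with equality at the endpoints. With $\ell(s)=\min(\alpha s,\beta s)$, it follows that
$$u_K(s)\le\ell(s+k),\qquad u_K(s+a)\ge u_K(s)+\ell(a).\tag{7}$$

Several properties can be read off from Eq. (5). Equivalent ensembles have equal volumes, pure ensembles have volume $K$, and $V_1=e^S$. An equal mixture of $m$ non-overlapping ensembles of volume $v$ has volume $mv$. Since $\phi_K$ is convex, $\rho\succ\sigma$ implies $V_K(\rho)\le V_K(\sigma)$. Finally, $V_K$ is continuous on the ensembles of any given finite set or finite-dimensional Hilbert space.

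### C. Projection

It is less obvious that
$$V_K(\rho)\le V_K(\rho_1)V_K(\rho_2).\tag{8}$$

Consider first a discrete or continuous $\rho(x,y)$, and let $\langle\cdot\rangle$ denote the average over $\rho$. Put
$$\xi_j=\ln[V_K(\rho_j)\rho_j/K],\qquad \iota=\ln[\rho/(\rho_1\rho_2)].$$
Then $\langle u_K(\xi_j)\rangle=0$, and Eq. (8) is equivalent to
$$J:=\langle u_K(\xi_1+\xi_2+\iota+k)\rangle\ge0.$$

Let $\gamma_j$ be the minimiser in Eq. (6) at $s=\xi_j$, and put $m_j=\langle\gamma_j\rangle$ and $a_j=\xi_j+\ln\gamma_j$. If $a_j>0$ then $\gamma_j=\alpha$, and if $a_j<0$ then $\gamma_j=\beta$. Hence $u_K(\xi_j)=\ell(a_j)+1-\gamma_j$, and so
$$\langle\ell(a_j)\rangle=m_j-1.$$

The argument of $u_K$ in $J$ is $a_1+a_2+b$, where $b=\iota+k-\ln(\gamma_1\gamma_2)$. Because $\gamma_1$ depends only on $x$ and $\gamma_2$ only on $y$,
$$\langle e^{-b}\rangle\le m_1m_2/K.$$
The function $t\mapsto u_K(-\ln t)=t\phi_K(1/t)$ is convex and decreasing. Equation (7) and Jensen's inequality therefore give
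$$J\ge m_1+m_2-2+u_K\big(k-\ln (m_1m_2)\big).$$
Let $\gamma$ be the minimiser in Eq. (6) for the last term. Using $\gamma k\ge\eta(\gamma)$, and then $\ln t\le t-1$,
$$J\ge\sum_{j=1,2}\big[m_j-\gamma-\gamma\ln(m_j/\gamma)\big]\ge0.$$

For a quantum $\rho$, take its diagonal in a product of eigenbases of $\rho_1$ and $\rho_2$. This distribution is more mixed than $\rho$, by Schur's theorem [9], and its marginals are the spectra of $\rho_1$ and $\rho_2$. So Eq. (8) follows from the discrete case.

### D. Comparison with entropy

Let $\rho$ have one probability or eigenvalue $1-\epsilon$, and $n$ others equal to $\epsilon/n$. Put $v=\ln V_K(\rho)$. In the defining equation, bound $u_K(s)$ by $\alpha(s+k)$ for the first probability and by $\beta(s+k)$ for the rest. Dropping the negative terms in $\ln(1-\epsilon)$ and $\ln\epsilon$ gives
$$0\le(1-\epsilon)\alpha v+\epsilon\beta(v-\ln n).$$
Now take $\epsilon=(\ln n)^{-1/2}$ and $n\to\infty$. Then $S(\rho)=\epsilon\ln n+O(1)\to\infty$, and
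$$V_K(\rho)\ge e^{(r-o(1))S(\rho)}.\tag{9}$$
For example, $K=1.01$ gives $r\approx1.33$, and $K=2/(e\ln2)\approx1.06$ gives $r=2$.

## III. VOLUME WITHOUT THE CARTESIAN PROPERTY

### A. Postulates

Let $V$ assign a finite positive number to every ensemble of one of the three types. The following properties will be used.

**(I) Invariance.** Equivalent ensembles have equal volumes, whether or not they lie on the same space.

**(P) Projection.** $V(\rho)\le V(\rho_1)V(\rho_2)$ for every composite ensemble.

**(A) Additivity.** If $m$ non-overlapping ensembles all have volume $v$, their equal mixture has volume $mv$.

**(M) Monotonicity.** If $\rho\succ\sigma$ then $V(\rho)\le V(\sigma)$.

Properties (P) and (A) are Hall's (iii) and (iv).

Let $K$ be the volume of a pure ensemble. Then $K\ge1$ by (P). The normalised volume $W=V/K$ equals 1 on pure ensembles, and in terms of it (P) reads
$$W(\rho)\le K\,W(\rho_1)W(\rho_2).$$
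Thus $K$ is precisely the tolerance allowed in the projection inequality for a normalised volume. The numbers $k,\alpha,\beta,r$ are defined from $K$ as in Sec. II.

### B. Sharp bounds

The following result is proved in the Appendix.

**Theorem 1.** *Let $V$ satisfy (I), (P), (A) and (M), with value $K$ on pure ensembles, and put $C=e^{(K-1)/\alpha}$. Then either*
$$N(\rho)\le V(\rho)\le KN(\rho)\quad\text{for all }\rho,\tag{10}$$
*or*
$$e^{S(\rho)}\le V(\rho)\le C\,V_K(\rho)\quad\text{for all }\rho.\tag{11}$$
*For discrete and quantum ensembles, the second alternative includes the further bound*
$$V(\rho)\le C\,e^{rS(\rho)}.\tag{12}$$

By Sec. II, $V_K$ itself satisfies the hypotheses. Apart from volumes comparable to the support volume, it is therefore the largest possible volume, to within a constant factor, on every ensemble at once.

Suppose that a discrete or quantum $V$ is also continuous on the ensembles of each space. Then Eq. (10) is impossible, since in dimension greater than $K$ a pure ensemble is a limit of ensembles of full support. Hence
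$$0\le\ln V-S\le(r-1)S+(K-1)/\alpha.\tag{13}$$
By Eq. (9), *the coefficient $r-1$ cannot be reduced for any $K>1$, whatever additive constant is allowed.* Expanding Eq. (2) near $K=1$ gives
$$r-1=\sqrt{8\ln K}+O(\ln K).$$

### C. Uniqueness

When $K=1$, monotonicity need not be postulated.

**Theorem 2.** *Let $V$ satisfy (I), (P) and (A), and equal 1 on pure ensembles. In the discrete case only, suppose also that $V$ is continuous on the distributions having any given support. Then $V=e^S$ identically, or $V=N$ identically.*

Both functions do satisfy the hypotheses.

*Proof.* For $K=1$, Eqs. (10) and (11) become $V=N$ and $V=e^S$. It is therefore enough to derive (M). This is done by recording a random choice in a second system, a familiar device in this subject [2,5]. Let $\rho\succ\sigma$, where by (I) both may be placed on the same space.

In the discrete and quantum cases, suppose first that $\sigma=m^{-1}\sum_j\rho^{(j)}$, with each $\rho^{(j)}$ equivalent to $\rho$. The ensemble $m^{-1}\sum_j\rho^{(j)}\otimes|j\rangle\langle j|$ has volume $mV(\rho)$, by (I) and (A). Its projections have volumes $V(\sigma)$ and $m$. So (P) gives $V(\rho)\le V(\sigma)$.

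*Quantum case.* By the Schur–Horn theorem [9], some unitary conjugate $\rho'$ of $\rho$ has diagonal $\sigma$ in an eigenbasis of $\sigma$. Let $m$ be the dimension and $Z={\rm diag}(e^{2\pi il/m})_{l=1}^m$. Then $\sigma=m^{-1}\sum_{j=1}^mZ^j\rho'Z^{-j}$, which has the required form.

*Discrete case.* Up to relabelling, $\sigma$ is reached from $\rho$ by finitely many steps $p\mapsto\theta p+(1-\theta)\pi p$, with $\pi$ a transposition [9]. Rational $\theta$ is covered above. Irrational $\theta$ follows by continuity, since the support is the same for all $0<\theta<1$.

*Continuous case.* Rearrange both densities onto an interval $[0,L]$. For $x$ uniform on this interval, $\rho\succ\sigma$ says that the law of $\rho(x)$ dominates that of $\sigma(x)$ in the convex order. By Strassen's theorem [11], there is then a Markov kernel $\kappa$ carrying the second law to the first, such that $\kappa(t,\cdot)$ has mean $t$.

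Let $F(x,\cdot)$ be the quantile function of $\kappa(\sigma(x),\cdot)$. Then $F$ is a density on $[0,L]\times[0,1]$ equivalent to $\rho$. Its projections are $\sigma$ and some bounded density $g$ on $[0,1]$. The density $g(x+y\bmod1)$ on the unit square is equivalent to $g$ and has pure projections, so $V(g)\le1$. Hence $V(\rho)\le V(\sigma)V(g)\le V(\sigma)$. ∎

### D. Relation to other characterisations

For discrete and quantum ensembles, Theorem 2 contains Hall's theorem. Suppose his (i)–(iv) hold, and let $K(\Gamma)$ be the volume of a pure ensemble on the space $\Gamma$. Let $\rho$ on $\Gamma$ and $\rho'$ on $\Gamma'$ be equivalent. Then $\rho\otimes{\rm pure}$ and ${\rm pure}\otimes\rho'$ are related by a permutation or unitary, so
$$V(\rho)K(\Gamma')=K(\Gamma)V(\rho').$$
Since also $K(\Gamma_{12})=K(\Gamma_1)K(\Gamma_2)$, the ratio $V/K(\Gamma)$ satisfies (I), (P) and (A), with $K=1$. Hall's continuity assumption then excludes $N$. Only products with a pure factor were used here, and (v) was not used at all.

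In ecology, (A) is a strong form of the doubling or replication principle for measures of diversity [7,12]. In that language, Theorem 2 says that this principle and subadditivity leave only exponential Shannon entropy and species richness.

## IV. LIMITS TO FURTHER WEAKENING

All examples in this section are discrete and equal 1 on pure ensembles.

### A. Projection and invariance

The Rényi volume $({\rm Tr}\sqrt\rho)^2$ satisfies every hypothesis of Theorem 2 except (P) [1].

It is also not enough to impose invariance on each space separately. Use this Rényi volume on sets of prime size, and $e^S$ on all other sets. Property (A) holds on each set. Property (P) holds because the Rényi volume is at least $e^S$, and a non-trivial product has composite size.

### B. Additivity

One might hope to require (A) only for equivalent components. To see that this fails, consider the upper entropy (cf. [13]) over bounded reweightings,
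$$U(\rho)=\max_{1\le g\le2}\exp S\big(g\rho/{\rm Tr}[g\rho]\big),$$
where $g$ ranges over functions on the underlying set. This is invariant and continuous.

A marginal of $g\rho$ is $g_j\rho_j$, where $g_j$ is a conditional average of $g$ and so lies in $[1,2]$. Subadditivity of $S$ therefore gives (P). An equal mixture of $m$ non-overlapping copies of $\rho$ has volume at most $mU(\rho)$ by (P), and at least $mU(\rho)$ by using the same $g$ on each copy.

However, $U(1/3,2/3)=2$, so $U\ne e^S$. Also $U\ne N$, by continuity.

### C. Continuity

The theorem of [2] needs no regularity, and neither do the quantum and continuous cases of Theorem 2. The discrete case does, as the following construction shows. It uses the axiom of choice.

Let $\Lambda(\rho)\subset\mathbb R$ be the rational span of the probabilities of $\rho$, and put $\Delta=\ln N-S\ge0$. For each possible span $\Lambda$, of dimension $d$, a number $\epsilon_\Lambda\in(2^{-d-1},2^{-d})$ will be chosen. Set
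$$\ln V(\rho)=S(\rho)+\epsilon_{\Lambda(\rho)}\Delta(\rho).$$
For fixed $\epsilon\in[0,1]$, the function $S+\epsilon\Delta$ is subadditive. Moreover $\Lambda(\rho_j)\subseteq\Lambda(\rho)$, so $\epsilon_{\Lambda(\rho)}\le\epsilon_{\Lambda(\rho_j)}$. Thus (I) and (P) hold for every choice.

Well-order the spans, starting with $\mathbb Q$, so that each has fewer than continuum many predecessors. Choose $\epsilon_\Lambda$ recursively so that:

1. two ensembles of span $\Lambda$ have equal volumes only if they have equal $S$ and equal $\Delta$;
2. no ensemble of span $\Lambda$ has the volume of an ensemble of earlier span.

Each span belongs to countably many ensembles, up to equivalence, and $\Delta>0$ whenever $\Lambda\ne\mathbb Q$. Each pair of ensembles therefore forbids at most one value of $\epsilon_\Lambda$. Fewer than continuum many values are forbidden in all, so the choice is possible.

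Ensembles of equal volume now share $\Lambda$, $S$ and $\Delta$. An equal mixture of $m$ such non-overlapping ensembles has the same $\Lambda$ and $\Delta$, and entropy $S+\ln m$. Hence (A) holds. Yet $e^S<V<N$ whenever $\rho$ is not uniform on its support.

## V. CONCLUSIONS

For the three types of ensemble considered, a normalised invariant volume is determined by projection and additivity, up to the choice between $e^S$ and the support volume. A regularity assumption is needed only in the discrete case. The Cartesian and uniformity properties are consequences.

The constant in the projection inequality must be exactly 1. For continuous monotone volumes of discrete or quantum ensembles, a tolerance $K$ permits growth up to the power $r$ of $e^S$ determined by Eq. (3), and no higher power. I have not determined the optimal exponent for $K>1$ when monotonicity is dropped. Ensembles of infinite rank or unbounded support have not been treated.

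## APPENDIX

Theorem 1 is proved first for discrete ensembles, and extended to the other types at the end. Throughout, $W=V/K$.

Steps 1–3 show that $W$ is given by an equation of the form (5). Separating two complementary convex sets to obtain such a representation is an idea from decision theory and the theory of risk measures [14,15]. The convexity and regularity assumed there must here be derived from (A), (M) and (P). Steps 4–6 use the projection property to control the representing function. The function $\ell$ is the one defining expectiles, which play a related extremal role for risk measures [16].

### 1. Extension to densities

A uniform distribution on $m$ points has $W=m$ by (A), so $W\le N$ by (M).

For a lower bound, follow the typical-sequence argument of [1]. Let $\rho$ have rational probabilities, and let $T$ be the set of sequences of length $L$ with empirical distribution exactly $\rho$. The uniform distribution on $T$ has all $L$ projections equal to $\rho$, so $K|T|\le V(\rho)^L$. Since $|T|^{1/L}\to e^{S(\rho)}$ along admissible $L$, one has for such $\rho$
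$$e^S/K\le W\le N.\tag{14}$$

Let $\mathcal D$ be the set of continuous ensembles up to equivalence, represented on the line. Put $D_\lambda f(x)=f(x/\lambda)/\lambda$, so that $G_{D_\lambda f}(c)=G_f(\lambda c)$.

Call $f$ *rational* if it takes finitely many non-zero values, each on a set of rational measure. For a suitable integer $m$, $D_mf$ then has the same $G$ as a discrete ensemble $\rho$, and we put $W(f)=W(\rho)/m$. By (A) this is independent of $m$, and $W(D_\lambda f)=\lambda W(f)$ for rational $\lambda$. By (M) it is monotone.

Write $f_n\to f$ if
$$\sup_{c>0}\frac{|G_{f_n}(c)-G_f(c)|}{c}\to0\quad\text{and}\quad\limsup_n\|f_n\|_\infty\le\|f\|_\infty.$$

**Lemma 1.** *$W$ has a unique monotone extension to $\mathcal D$. It satisfies $W(D_\lambda f)=\lambda W(f)$ for all $\lambda>0$, and $W(f_n)\to W(f)$ whenever $f_n\to f$.*

*Proof.* Let $f_n\to f$ and $\lambda>1$. The key claim is that, for large $n$ and all $c$,
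$$G_{f_n}(c)\le G_f(\lambda^3c),\qquad G_f(c)\le G_{f_n}(\lambda^3c).\tag{15}$$
Put $H=\|f\|_\infty$. For $c>H/\lambda^2$, both right-hand sides equal 1 once $\|f_n\|_\infty\le\lambda H$. For $c\le H/\lambda^2$,
$$G_f(\lambda c)\ge G_f(c)+\delta c,\qquad\delta=(\lambda-1)\,|\{f\ge H/\lambda\}|>0.$$
So both inequalities hold in this range, even with $\lambda$ in place of $\lambda^3$, once $\sup_c|G_{f_n}-G_f|/c\le\delta/\lambda$. This proves Eq. (15).

Given $f$, let $f_n$ be the *cell averages* of its decreasing rearrangement over consecutive intervals of length $1/n$. These are rational. For each $c$, at most one cell contributes differently to $G_{f_n}(c)$ and $G_f(c)$, and by at most $c/n$. Hence $f_n\to f$.

By Eq. (15), for each rational $\mu>1$ one has $D_{1/\mu}f_n\succ f\succ D_\mu f_n$ for large $n$. Therefore, with $g$ ranging over rational densities,
$$\sup_{g\succ f}W(g)=\inf_{f\succ g}W(g).$$
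This value is finite and positive, and defines the only monotone extension. Scaling holds for rational $\lambda$, and then for all $\lambda$ by monotonicity. Continuity follows from Eq. (15). ∎

A *list* is a non-zero finite formal sum $x=\sum_jn_j[t_j]$, with real multiplicities $n_j\ge0$ and heights $t_j>0$. Its mass is $|x|=\sum_jn_jt_j$. It describes the density equal to $t_j/|x|$ on disjoint sets of measure $n_j$, and $W(x)$ denotes the volume of that density. Put $x^\lambda=\sum_jn_j[\lambda t_j]$. Then
$$W(\lambda x)=\lambda W(x),\qquad W(x^\lambda)=W(x).$$

By Lemma 1, $W(x)$ is continuous in the parameters $(n_j,t_j)$ at every point where the largest height has positive multiplicity. In particular, Eq. (14) extends by rational approximation to all lists, and so to all discrete ensembles.

### 2. Adding unequal volumes

Call a list *balanced* if $W(x)=|x|$. Positive multiples of balanced lists are balanced.

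**Lemma 2.** *If $z$ and $z'$ are balanced, so is $z+z'$.*

*Proof.* It suffices to treat rational multiplicities. The general case then follows by approximating the multiplicities, rescaling the heights to restore balance, and passing to the limit.

Suppose first that $|z|/|z'|=a/b$, with $a,b$ positive integers. After multiplying both lists by a common integer, all multiplicities are integers. Then $bz$ and $az'$ describe discrete ensembles with the same value $W=b|z|$. The list $ab(z+z')$ describes the equal mixture of $a$ copies of the first and $b$ copies of the second. By (A) it has $W=(a+b)b|z|$, which is its mass.

Otherwise one of the masses, say $|z|$, is irrational. Write $z=\sum n_j[t_j]$ with all $n_j>0$, and put $n=\sum n_j$. Since $n$ is rational, Eq. (14) gives $|z|<n$. The lists
$$z_\theta=\sum_jn_j\big[(1-\theta)t_j+\theta|z|/n\big],\qquad0\le\theta\le1,$$
become more mixed as $\theta$ increases. So $W(z_\theta)$ is continuous and non-decreasing, and runs from $|z|$ to $n$.

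For $v\in[|z|,n)$, let $\theta(v)$ be the largest solution of $W(z_\theta)=v$, and put $y_v=(z_{\theta(v)})^{v/|z|}$. This list is balanced and has mass $v$. Its multiplicities are fixed and rational, and its heights are right-continuous in $v$.

Fix a rational $a>0$. By the first case, $z+ay_v$ is balanced whenever $v/|z|$ is rational, and hence for all $v$ by right-continuity. Its mass $|z|+av$ is a rational multiple of $|z'|$ for a dense set of $v$. So $z+ay_v+z'$ is balanced for those $v$, and hence for $v=|z|$.

No height of $y_{|z|}$ exceeds the largest height of $z$. Continuity therefore allows $a\to0$. ∎

### 3. Representation

**Lemma 3.** *There is a continuous, strictly increasing $u:\mathbb R\to\mathbb R$, with $u(0)=0$ and $\phi(t)=t\,u(\ln t)$ convex, such that for every list*
$$W(x)\le|x|\iff\sum_jn_j\phi(t_j)\ge0.\tag{16}$$
*Moreover, for some $B>0$,*
$$1-e^{-s}\le u(s)\le B(s+k).\tag{17}$$

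*Proof.* Let $\mathcal A$ be the set of lists with $W(x)\le|x|$, and $\mathcal B$ the set of all other lists. Each list has the form $z^\lambda$ with $z$ balanced, and lies in $\mathcal A$ exactly when $\lambda\ge1$.

For $\lambda\ge1$ one has $\min(\lambda t,c)\le\lambda\min(t,c)$. Replacing a summand $z^\lambda$ by $\lambda z$ thus preserves the mass and makes a list more mixed. So for $\lambda,\lambda'\ge1$, Lemma 2 gives
$$W(z^\lambda+z'^{\lambda'})\le W(\lambda z+\lambda'z')=|z^\lambda+z'^{\lambda'}|.$$
For $\lambda,\lambda'\le1$ the inequality is reversed. If $x,x'\in\mathcal B$, apply the reversed inequality to $x^\mu$ and $x'^\mu$, with $\mu>1$ close to 1. This gives $W(x+x')\ge\mu|x+x'|$. Thus $\mathcal A$ and $\mathcal B$ are disjoint convex cones in the real vector space with basis $\{[t]:t>0\}$.

Fix $0<\epsilon<1/K$. By Eq. (14), for any list $y$ and all small $\delta>0$,
$$[2]+\delta y\in\mathcal A,\qquad[\epsilon]+\delta y\in\mathcal B.\tag{18}$$
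So $[2]-[\epsilon]$ is an algebraic interior point of the convex cone $\mathcal A-\mathcal B$, which does not contain 0. The Hahn–Banach theorem gives a non-zero linear functional $\phi$, non-negative on $\mathcal A$ and non-positive on $\mathcal B$. Write $\phi(t)$ for $\phi([t])$. This function takes both signs, since otherwise Eq. (18), with $y=[t]$, would force it to vanish.

If $x'$ is more mixed than $x$ and has the same mass, then $\phi(x)\ge\phi(x')$. For otherwise there is a list $y$, or $y=0$, with
$$\phi(x+y)<0<\phi(x'+y).$$
Then $x+y\in\mathcal B$ and $x'+y\in\mathcal A$, contradicting monotonicity.

Comparing $\theta[t]+(1-\theta)[t']$ with $[\theta t+(1-\theta)t']$ now shows that $\phi$ is convex, and hence continuous. Comparing $[\lambda t]$ with $\lambda[t]$ shows that $u(s)=e^{-s}\phi(e^s)$ is non-decreasing.

Since $[t]\in\mathcal A$ exactly when $t\ge1$, one has $\phi(1)=0$. By convexity, $\phi(t)\ge c(t-1)$ for some $c$. Here $c>0$, because $\phi$ is negative somewhere in $(0,1)$. Rescale $\phi$ so that $c=1$. This gives the lower bound in Eq. (17).

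By Eq. (14), any list with $\sum n_jt_j\ln(Kt_j)<0$ lies in $\mathcal B$. Applying this to lists with two heights gives
$$\frac{u(s')}{s'+k}\le\frac{u(s)}{s+k}\qquad(s<-k<s').$$
Any $B$ between the supremum of the left side and the infimum of the right side gives the upper bound. It is positive because $u$ takes positive values. In particular $u(s)\to-\infty$ as $s\to-\infty$.

If $u$ were equal to a constant $c$ on an interval, the convex function $\phi(t)-ct$ would vanish on an interval, and so be non-negative everywhere. Then $u\ge c$, which is impossible. Hence $u$ is strictly increasing.

Finally, if $x\in\mathcal B$ then $x^\mu\in\mathcal B$ for some $\mu>1$, and $\phi(x)<\phi(x^\mu)/\mu\le0$. This proves Eq. (16). ∎

Thus, for any finitely-valued density $f$, $W(f)$ is the unique $w>0$ satisfying $\int_{f>0}\phi(wf)=0$.

### 4. The projection property

Let $\xi_1,\xi_2$ be finitely-valued real random variables, with joint law $P$ and marginals $P_1,P_2$. Put $\iota=\ln[P/(P_1P_2)]$, evaluated at $(\xi_1,\xi_2)$. Then
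$$\langle u(\xi_1)\rangle=\langle u(\xi_2)\rangle=0\quad\Longrightarrow\quad\langle u(\xi_1+\xi_2+\iota+k)\rangle\ge0.\tag{19}$$

To see this, let $f_j$ take the value $e^s$ on a set $A_{j,s}$ of measure $P_j(s)e^{-s}$. By Lemma 3, $W(f_j)=1$. Let $F$ spread probability $P(s,t)$ uniformly over $A_{1,s}\times A_{2,t}$, where its value is then $e^{s+t+\iota}$. The inequality
$$W(F)\le K\,W(f_1)W(f_2)$$
is just (P) when the sets have rational measures, and follows in general by Lemma 1. So $W(F)\le K$, which by Eq. (16) is the conclusion of Eq. (19).

By convexity and Eq. (17), the limit $\phi(0+)$ exists and lies in $[-1,0]$. Its value decides between the alternatives of the theorem.

### 5. The case $\phi(0+)<0$

Choose $b,t_0>0$ with $\phi\le-b$ on $(0,t_0]$. Let $\rho=\{p_i\}$ and $w=W(\rho)\ge1$, so that $\sum_{p_i>0}\phi(wp_i)=0$.

At most $w/t_0$ terms have $wp_i>t_0$. By Eq. (17), their sum is at most $Bw\ln V(\rho)$. Hence
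$$b\,[N(\rho)-w/t_0]\le Bw\ln V(\rho),$$
and so $N\le cV(1+\ln V)$ for a constant $c$.

Apply this to $L$ independent copies of $\rho$. Their support volume is $N(\rho)^L$, and their volume is at most $V(\rho)^L$ by (P). Taking $L$-th roots and letting $L\to\infty$ gives $N\le V$. Together with Eq. (14), this is Eq. (10).

### 6. The case $\phi(0+)=0$

The aim is to show that
$$u(s+t+k)\ge u(s)+u(t)\qquad\text{for all }s,t.\tag{20}$$
This will come from Eq. (19), by balancing $s$ and $t$ against rare extreme values. Some control of the tail of $u$ is needed first.

**Slow growth.** For $L>0$ put $g(L)=\ln|u(-L)|$, which increases to infinity. In the present case
$$d(L):=L-g(L)=-\ln|\phi(e^{-L})|\to\infty.$$
Let $\xi_1=\xi_2$ equal $-L$ with probability $\epsilon$, and 1 otherwise, where $\epsilon|u(-L)|=(1-\epsilon)u(1)$. Then $-\ln\epsilon=g(L)+O(1)$, and Eq. (19) reads
$$(1-\epsilon)\,u\big(2+k-\ln(1-\epsilon)\big)+\epsilon\,u(-2L-\ln\epsilon+k)\ge0.$$
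The first term is bounded as $L\to\infty$, and the second argument is $-L-d(L)+O(1)$. Hence there is a constant $c$ such that
$$g\big(L+d(L)-c\big)\le g(L)+c\qquad\text{for all large }L.$$

Since $d(L)\to\infty$, it follows that $\liminf_{L\to\infty}[g(L+T)-g(L)]=0$ for each $T>0$. So for each $T>0$ there is a sequence $a_n\to-\infty$ with
$$|u(a_n)|\to\infty,\qquad u(a_n+T)/u(a_n)\to1.\tag{21}$$
If $u$ is unbounded above, there is also such a sequence tending to $+\infty$. Otherwise $u$ would grow exponentially, contrary to Eq. (17).

**Proof of Eq. (20).** Let $s,t\ne0$ and $T=|s|+|t|+k+1$. Suppose there are sequences $a_n,b_n$ as in Eq. (21), with signs opposite to those of $s,t$ respectively. Define $\epsilon_n,\epsilon_n'\to0$ by
$$(1-\epsilon_n)u(s)+\epsilon_nu(a_n)=0,\qquad(1-\epsilon_n')u(t)+\epsilon_n'u(b_n)=0.$$
Let $(\xi_1,\xi_2)$ equal $(a_n,t)$ with probability $\epsilon_n$, equal $(s,b_n)$ with probability $\epsilon_n'$, and equal $(s,t)$ otherwise. All three values of $\iota$ tend to zero. For large $n$, Eq. (19) and the monotonicity of $u$ give
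$$(1-\epsilon_n-\epsilon_n')\,u\big(s+t+k+o(1)\big)+\epsilon_nu(a_n+T)+\epsilon_n'u(b_n+T)\ge0.$$
By Eq. (21), the last two terms tend to $-u(s)$ and $-u(t)$. This yields Eq. (20).

The required sequences exist when $s,t>0$. Iterating Eq. (20) for such arguments shows that $u$ is unbounded above. The sequences therefore exist for all non-zero $s,t$, and zero values follow by continuity.

**The bound.** By Eqs. (17) and (20), the function $h(s)=u(s-k)$ is superadditive and satisfies $h(s)\ge1-Ke^{-s}$. Thus, for every positive integer $n$,
$$h(s)\ge n\,h(s/n)\ge q(n),\qquad q(\nu):=\nu(1-Ke^{-s/\nu}).$$
This implies
$$h(s)\ge\ell(s)-(K-1).\tag{22}$$

Indeed, for $K=1$ let $n\to\infty$, and for $s=0$ take $n=1$. In the remaining cases put $\gamma=\alpha$ if $s>0$ and $\gamma=\beta$ if $s<0$, and let $\nu_0=s/(1/\gamma-1)>0$. Equation (2) gives $q(\nu_0)=\gamma s=\ell(s)$. Also
$$q'(\nu)=1-K(1+s/\nu)e^{-s/\nu}\ge1-K.$$
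Taking $n=\lceil\nu_0\rceil$ proves Eq. (22).

Since $\ell$ has slope at least $\alpha$, Eq. (22) gives $h(s+\ln C)\ge\ell(s)$. Now $\ln V(\rho)$ is the zero of the strictly increasing function $v\mapsto\sum_ip_ih(v+\ln p_i)$. Hence
$$\sum_ip_i\,\ell(v+\ln p_i)\ge0\quad\Longrightarrow\quad V(\rho)\le Ce^v.$$
The premise holds for $v=\ln V_K(\rho)$, by Eqs. (5) and (7). It also holds for $v=rS(\rho)$, since
$$\ell(rS+\ln p_i)\ge\ell(rS)+\ell(\ln p_i)=\beta S+\beta\ln p_i.$$
Together with Eq. (14), these give Eqs. (11) and (12).

### 7. Quantum and continuous ensembles

A quantum volume, restricted to diagonal states, is a discrete volume satisfying the same postulates. Every state is equivalent to a diagonal one, so the quantum case follows.

A volume on continuous ensembles, restricted to densities constant on unit cells, likewise gives a discrete volume. Let $W$ be the extension of its normalised form given by Lemma 1. The density $D_mf$ is equivalent to an equal mixture of $m$ non-overlapping translates of $f$. So by (I) and (A), $V/K$ agrees with $W$ on rational densities. By (M) and the uniqueness in Lemma 1, they agree on all of $\mathcal D$.

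Thus $V(f_n)\to V(f)$ along the cell averages of any $f$. The same reasoning applies to $V_K$. Also $N(f_n)\to N(f)$, and $S(f_n)\to S(f)$ by bounded convergence. The four quantities $V$, $V_K$, $N$ and $e^S$ all scale by $m$ under $D_m$. Whichever of Eqs. (10) and (11) holds for the discrete volume therefore holds for each $f_n$, and passes to $f$. This completes the proof of Theorem 1. ∎
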